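# How Many Gates Does Causal Feature Selection Need? A Chromatic Limit for Information Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

GEASS selects the causally interacting features of a time series by routing features into two disjoint sets, or gates, and maximizing modified transfer entropy (mTE). We determine what this design can achieve at the population level with k gates and any continuous, recoding-invariant score of two consecutive observations of the selected features. Our models are finite-valued and faithful, with an acyclic lag-one causal graph without self-loops. Their nuisance features are readouts of interacting features or independent Markov chains. We prove that exact recovery on a causal graph is possible if and only if the graph is k-colorable. Over graphs of in-degree at most d, an explicit score achieves exact recovery with d+1 gates. With fewer gates, every score either never prefers anything to the empty selection or has worst-case false discovery proportion tending to one. This lower bound holds under the interaction regularity assumption of GEASS. We also give two explicit counterexamples to the published guarantee for mTE, one of them linear and Gaussian.

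## 1 Introduction

Single-cell trajectories and other high-dimensional time series often contain a few features that drive one another and many that do not. Some of the latter report the current state of the drivers, while others follow dynamics of their own. Removing both kinds before estimating a causal graph can greatly reduce the size of the problem.

Dong and Kluger (2023) proposed to do this with one optimization. Write $x_S$ and $x'_S$ for the features in $S$ at times $t$ and $t+1$. Their method, GEASS, seeks a source set and a sink set that maximize

$$\mathrm{mTE}(S_1,S_2)=I(x_{S_1};x'_{S_2})-I(x_{S_1};x_{S_2}).\tag{1}$$

Their Theorem 2.4 states that, under assumptions A1–A6, a smallest maximizer contains only interacting features. Three improvements are natural to ask for.

- The guarantee does not say that all interacting features are found. One would like exact recovery.
- Assumption A6 is tailored to mTE. Another objective might not need it.
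- The number of selected sets, which we call *gates*, is fixed at two. More gates might be more powerful.

**Our contribution.** We settle these questions for the finite-valued, lag-one, acyclic models and the continuous, invariant scores of Section 2.

1. We prove a lower bound for all such scores. If a $k$-gate score ever prefers a nonempty selection, then it makes arbitrarily many false discoveries on a fixed graph of in-degree at most $k$, even under A1–A6 (Theorem 3.1). With two gates, no objective in this class works at in-degree two.
2. We give a matching score that does not need A6. The number of gates required for exact recovery on a graph is exactly its chromatic number (Theorems 3.3 and 3.4).
3. We show that Theorem 2.4 of Dong and Kluger is false as stated. It fails on a three-vertex chain, and in a linear Gaussian model whose nuisance features are almost white noise (Theorems 4.1 and 4.2).

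### 1.1 Related works

**Causal feature selection.** For a prescribed target, guarantees are known for causation entropy (Sun et al., 2015), conditional independence tests (Mastakouri et al., 2021), and forward or backward selection by transfer entropy (Bonetti et al., 2023). GEASS has no prescribed target and uses a single objective. We know of no earlier lower bound for this design, or of an earlier counterexample to its guarantee.

**Limits of causal information measures.** Transfer entropy (Schreiber, 2000) can misrepresent information flow (James et al., 2016), and measurement noise can create spurious Granger causality (Nalatore et al., 2007). These results concern particular measures. The closest general result is by Wang and Wang (2020), who show that no continuous measure of causal strength meets certain natural criteria when the Markov boundary is not unique. We share their device of perturbing a degenerate system and invoking continuity. In our theorem, however, the failure occurs on strictly positive faithful models, and the score need only be positive somewhere.

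**Integrated information.** Our score modifies the whole-minus-sum measure of Barrett and Seth (2011) by conditioning each subtracted term on the other parts.

## 2 Gated information scores

Throughout, $G=(V,E)$ is a nonempty directed acyclic graph (DAG) without self-loops or isolated vertices. Its chromatic number $\chi(G)$ is that of the underlying undirected graph. The *two-slice law* of a stationary process is the joint law of two consecutive values.

**Definition 2.1.** A *model on $G$* is a stationary process with finitely many features, each with a finite alphabet of at least two letters. There are three kinds of features.

- An *interacting feature* $v\in V$ is drawn from a kernel given the previous values of its parents in $G$.
- A *readout* is drawn from a kernel given the current values of some interacting features.
- An *idle feature* is a Markov chain independent of all other features.

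Kernels do not depend on time, and all draws use independent randomness. Readouts and idle features are the *nuisance features*.

**Assumptions.** A model is *regular* if it satisfies the following.

- **R1 Positivity.** All kernel entries are positive.
- **R2 Faithfulness.** Every conditional independence among finitely many variables corresponds to a d-separation in the time-unrolled graph.
- **R3 Interaction regularity.** For all disjoint $A,B\subseteq V$ with an edge from $A$ to $B$, and every feature set $C$ disjoint from $A\cup B$,

$$\min\{I(x_A;x'_B\mid x_C),\ I(x_A;x'_B\mid x'_C)\}>I(x_A;x_B\mid x_C).\tag{2}$$

**Remark 2.2.** Regular models satisfy A1–A5 of Dong and Kluger: the Markov property, faithfulness, causal sufficiency, stationarity with ergodicity, and acyclicity. Their A6 requires (2) only when $A$ consists of parents of $B$ or $B$ consists of children of $A$, so R3 is stronger. We take $A$ and $B$ to be interacting features, as in their Appendix A.2. Theorem 4.2 also covers the reading in which they may contain nuisance features. An idle feature can be viewed either as a nuisance feature or as an isolated vertex, and their theorem excludes it in both cases.

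**Definition 2.3.** A *$k$-gate score* $\Phi$ assigns a real number to the two-slice law of each finite-valued stationary process $Y=(Y_1,\dots,Y_k)$. It is normalized to be zero on constant processes, and it has two properties.

- **S1 Continuity.** For fixed alphabets, $\Phi$ is continuous in the law.
- **S2 Invariance.** $\Phi$ is unchanged if one $Y_i$ is passed, independently at each time, through a channel whose output determines its input.

Property S2 covers injective embeddings and appended white noise. Both mTE and transfer entropy are 2-gate scores. More generally, any normalized continuous function of conditional mutual informations between disjoint groups of the variables $Y_i,Y_i'$ is a score. We do not assume additivity or a data processing inequality.

A *selection* is a tuple of disjoint, possibly empty feature sets $(S_1,\dots,S_k)$ with union $S$. It is scored by taking $Y_i=x_{S_i}$. A *smallest maximizer* minimizes $|S|$ among the maximizers. In a given model, the smallest maximizers are exactly the maximizers of $\Phi-\lambda|S|$ for all small $\lambda>0$.

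**Definition 2.4.** A score is *blind* if it is never positive. It is *$K$-sound on $G$* if every regular model on $G$ has a maximizer with at most $K$ nuisance features.

For a blind score, the smallest maximizer is always empty. The next lemma lets us work with degenerate models. It is proved in Appendix B.

**Lemma 2.5.** *Every model is a limit, in two-slice law, of models satisfying R1 and R2 with the same features, alphabets and parent sets. Consequently, if $\Phi$ is $K$-sound on $G$, then every model on $G$ satisfying R3 has a maximizer with at most $K$ nuisance features.*

## 3 The number of gates

### 3.1 A lower bound for every score

Our main result says that a score with too few gates can control false discoveries only by discovering nothing. The proof is in Appendix A.2.

**Theorem 3.1.** *Let $\Phi$ be a $k$-gate score that is not blind. There is a DAG $G$ of in-degree at most $k$ with the following property. For every $K$, there is a regular model on $G$ in which every maximizer of $\Phi$ contains more than $K$ nuisance features.*

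The graph does not depend on $K$. The false discovery proportion therefore exceeds $K/(K+|V|)$, which tends to one.

Call $G$ *$(k,L)$-rich* if every map $V\to\{1,\dots,k\}$ is constant on some directed path with $L\ge1$ edges. A *block factor of span $L$* is a process $Y^t=F(W^t,\dots,W^{t-L})$, where the $W^t$ are i.i.d. and finite-valued. The key step is the following proposition, proved in Appendix A.1.

**Proposition 3.2.** *If $G$ is $(k,L)$-rich and a $k$-gate score $\Phi$ is $K$-sound on $G$ for some $K$, then $\Phi\le0$ on every block factor of span $L$.*

The idea is to send many independent rare signals along the paths of $G$. Readouts can distribute these signals among the gates in any pattern. A selection of interacting features, however, confines a fixed fraction of the signals to one gate, where they look like idle features. Soundness lets us discard that fraction without lowering the score. After repeating this, boundedly many rare signals score at least as well as arbitrarily many. Boundedly many score almost zero, while arbitrarily many can simulate any block factor.

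### 3.2 A score that attains the bound

Write $Y_{-i}=(Y_j)_{j\ne i}$ and define

$$\Psi_k(Y)=I(Y;Y')-\sum_{i=1}^k I(Y_i;Y_i'\mid Y_{-i}).\tag{3}$$

The first term rewards all temporal dependence. The sum charges for dependence that stays within a gate. The next two theorems are proved in Appendices A.3 and A.4.

**Theorem 3.3.** *If $\chi(G)\le k$, then in every faithful model on $G$, every smallest maximizer of $\Psi_k$ has union exactly $V$.*

**Theorem 3.4.** *For every $G$ and $k$, the following are equivalent.*

1. *$\chi(G)\le k$.*
2. *There is a $k$-gate score whose smallest maximizers have union $V$ in every regular model on $G$.*
3. *There is a $k$-gate score that is $K$-sound on $G$ for some $K$ and has a positive maximum in every regular model on $G$.*

Greedy coloring in topological order uses at most $d+1$ colors on a DAG of in-degree at most $d$. This gives a sharp threshold.

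**Corollary 3.5.** *Over regular models on DAGs of in-degree at most $d$, the score $\Psi_{d+1}$ achieves exact recovery. Every score with at most $d$ gates is blind or has supremal false discovery proportion one.*

**Remark 3.6.** The obstruction needs both kinds of nuisance features. Without idle features, the proof of Theorem 3.3 shows that the 1-gate score $I(Y;Y')$ recovers $V$. Without readouts, mTE is 0-sound, because idle features do not change its value.

## 4 Counterexamples for modified transfer entropy

Theorem 3.1 applies to mTE. This particular score also fails in much smaller models that have no idle features. Both results below hold whether or not $S_1$ and $S_2$ may overlap.

### 4.1 A discrete signaling chain

A feature in the middle of a chain both receives and sends, but it can usefully occupy only one gate. Two readouts can perform the two roles separately. Here information is measured in bits. The proof is in Appendix A.5.

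**Theorem 4.1.** *For every $m\ge3$, there is a regular model on the chain $1\to\cdots\to m$, with $2m-4$ readouts and alphabets of size at most four, with the following property. For $0\le\lambda\le0.49$, the unique maximizer of $\mathrm{mTE}-\lambda|S|$ consists of the two endpoints and all the readouts. For $\lambda\ge0.51$, the unique maximizer is empty.*

In the first range, recall is $2/m$ and the false discovery proportion is $(m-2)/(m-1)$.

### 4.2 Linear Gaussian time series

The failure also occurs with scalar Gaussian features and very weak readouts. The proof is in Appendix A.6.

**Theorem 4.2.** *There is a faithful stationary linear Gaussian model on a DAG, with ten interacting features and two readouts, in which every maximizer of mTE contains a readout. Inequality (2) holds for all pairwise disjoint feature sets $A,B,C$ with $A,B$ nonempty such that $A$ consists of parents of $B$, or $B$ of children of $A$, in $G$. The correlations between the readouts and the other features can be arbitrarily small.*

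**Remark 4.3.** The gap in the published proof lies in Step 2 of its Appendix A.3. Equation (12) there applies A6 to the interacting features through which a nuisance source reaches the sink set. When the sink set itself contains a readout, A6 need not apply. Both examples exploit this by placing readouts in both gates.

Both graphs are bipartite, so $\Psi_2$ recovers $V$ in both examples. The proof of Theorem 3.3 is unchanged for nondegenerate Gaussian features.

## 5 Conclusions

For the models and scores of Section 2, the chromatic number determines the power of gated selection. On bipartite graphs, replacing mTE by $\Psi_2$ gives exact recovery without A6. On every other graph, more gates are necessary.

**Limitations.** Our results concern exact population maximizers for time series. They do not address sample size, optimization, or spatial data. The lower bound uses large alphabets, and it does not cover scores that see unselected features, use overlapping gates, or are restricted to a parametric family. The recovery theorem excludes self-loops on interacting features and readouts of idle features.

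**Broader impact.** Our examples do not contradict the reported experiments with GEASS. They show that a selected gene may only report the state of an interacting gene, even with unlimited data and with A1–A6 in force.

# Appendix

## A Proofs

### A.1 Proof of Proposition 3.2

Fix $\varepsilon\in(0,1/2)$, and let $h(\varepsilon)$ be its binary entropy.

**Step 1. Delay lines.** A *line* is an i.i.d. Bernoulli($\varepsilon$) sequence $(\xi^t)$. For $0\le j\le L$, its *cell* $j$ has value $\xi^{t-j}$ at time $t$.

A *configuration* $\mathcal C$ consists of finitely many independent lines and, for each gate $i$, a set of cells that the gate shows. A cell may be shown in several gates. Let $Y_i$ be the tuple of cells shown in gate $i$, and write $\Phi_\varepsilon(\mathcal C)$ for the score of $Y$. By S2, repeating a cell within a gate has no effect. A line is *visible* if at least one gate shows cells of it, and *split* if at least two gates do.

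To *host* a line on a path $v_0\to\cdots\to v_L$, make its cell $j$ a coordinate of feature $v_j$. This is a valid mechanism: $v_0$ draws a fresh bit, and $v_j$ copies a coordinate of its parent. A *guard* on an edge $a\to b$ is a further line whose cell 0 is a coordinate of $a$ and whose cell 1 is a coordinate of $b$. Its other cells are unused.

Below, each interacting feature is the tuple of its hosted cells. Hence the interacting features are independent at any one time.

Suppose each edge carries $g$ guards, and no nuisance feature depends on a guard. Then

$$\text{the left side of (2) is at least } g\,h(\varepsilon).\tag{4}$$

Indeed, the $g$ bits crossing an edge from $A$ to $B$ are functions of both $x_A$ and $x'_B$. They are independent of $x_C$ and of $x'_C$.

**Step 2. Descent.** Let $M$ be the number of directed paths with $L$ edges in $G$. Suppose $\mathcal C$ has $n$ split lines. We construct $\mathcal C'$ with $\Phi_\varepsilon(\mathcal C')\ge\Phi_\varepsilon(\mathcal C)$ and

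$$\#\text{visible}(\mathcal C')\le n+|E|+K,\qquad \#\text{split}(\mathcal C')\le n+|E|+K-\lfloor n/M\rfloor.\tag{5}$$

Build a model on $G$ as follows.

- Host the split lines so that each of the $M$ paths receives at least $\lfloor n/M\rfloor$ of them. Put one guard on each edge.
- For each cell of a split line and each gate that shows it, add a readout that copies the cell.
- For each visible unsplit line, add an idle feature with the same two-slice law as its shown cells. Such a Markov chain exists because the two marginals of this law agree.

Selecting the nuisance features in their corresponding gates gives the score $\Phi_\varepsilon(\mathcal C)$.

Conditioning on $x_C$ reveals only individual cells and independent idle features, so the right side of (2) is zero. By (4), R3 holds. Lemma 2.5 gives a maximizer with at most $K$ nuisance features. Up to repeated cells, its two-slice law is that of a configuration $\mathcal C'$. The visible lines of $\mathcal C'$ come from the $n$ hosted lines, the $|E|$ guards, and at most $K$ idle features. This is the first bound in (5).

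Color each vertex by its gate in this maximizer, giving unselected vertices color 1. Some path with $L$ edges is monochromatic. A line hosted on that path is split in $\mathcal C'$ only if a selected readout copies one of its cells, which happens for at most $K$ lines. Lines coming from idle features are unsplit. This proves the second bound.

**Step 3. A bound for all configurations.** Put $n_0=M(|E|+K+1)$. When $n\ge n_0$, Step 2 strictly reduces the number of split lines. Apply it until $n<n_0$, and then once more. At most $n_1=n_0+|E|+K$ visible lines remain. Thus every configuration satisfies

$$\Phi_\varepsilon(\mathcal C)\le\omega(\varepsilon):=\max\{\Phi_\varepsilon(\mathcal D):\mathcal D\text{ has at most }n_1\text{ lines}\}.\tag{6}$$

This maximum ranges over a finite list of patterns that does not depend on $\varepsilon$. As $\varepsilon\to0$, each of their laws tends to a point mass on a fixed alphabet. By S1, $\omega(\varepsilon)\to0$.

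**Step 4. Functions of lines.** Let $Y^t=(Y^t_1,\dots,Y^t_k)$ be a fixed function of the cells of finitely many lines at time $t$, with values in a finite set $\mathcal Y$. We show that $\Phi(Y)\le\omega(\varepsilon)$.

Host these lines on one path. Put $g$ guards on each edge, where $g\,h(\varepsilon)>\log|\mathcal Y|$. For each $i$, add $N>K$ readouts. Independently, each equals $Y_i$ with probability $\gamma\in(0,1)$ and an erasure symbol otherwise.

Split a conditioning set $C$ into its interacting part $C_1$ and its readouts $C_2$. The interacting features are independent, and the readouts depend on them only through $Y$. Therefore

$$I(x_A;x_B\mid x_C)\le I(x_A;x_B,x_{C_2}\mid x_{C_1})=I(x_A;x_{C_2}\mid x_B,x_{C_1})\le\log|\mathcal Y|.$$

Together with (4), this gives R3.

Place all readouts of $Y_i$ in gate $i$. The content of this gate can be generated in two stages. First erase $Y_i$ with probability $(1-\gamma)^N$. Then, if it survives, choose the nonempty set of readouts that report it. The output of the second stage determines its input. By S2 and S1, the score of this selection tends to $\Phi(Y)$ as $N\to\infty$.

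Let $\mu(\gamma)$ be the best score of a selection with at most $K$ readouts. By exchangeability, it does not depend on $N>K$. Lemma 2.5 therefore gives $\Phi(Y)\le\mu(\gamma)$.

Now let $\gamma\to0$ with $N=K+1$. The readouts tend to constants, so $\mu(\gamma)$ tends to the best score of a selection of interacting features. Each such selection is a configuration, and (6) proves the claim.

**Step 5. Block factors.** Let $Y^t=F(W^t,\dots,W^{t-L})$. A vector of $n$ independent Bernoulli($\varepsilon$) bits has atoms of mass at most $(1-\varepsilon)^n$. By grouping atoms, we obtain functions of this vector whose laws tend to the law of $W^t$ as $n\to\infty$.

Substituting these functions for $W^t$ gives processes covered by Step 4. Their two-slice laws tend to that of $Y$ on a fixed alphabet. Hence $\Phi(Y)\le\omega(\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎

### A.2 Proof of Theorem 3.1

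**Step 1. Some block factor has positive score.** Choose a two-slice law $Q$ with $\Phi(Q)>0$. For each $t$, independently draw a stationary Markov path $(\zeta^t_0,\dots,\zeta^t_L)$ with two-slice law $Q$, and an independent Bernoulli($\delta$) mark $\beta^t$.

Set $Y^t=\zeta_j^{t-j}$, where $j$ is the least index in $\{0,\dots,L\}$ with $\beta^{t-j}=1$. If there is no such index, use a fixed letter. This is a block factor of span $L$.

Conditional on $j<L$ and $\beta^{t+1}=0$, the pair $(Y^t,Y^{t+1})$ has law $Q$. Its unconditional law is thus within $\delta+(1-\delta)^L$ of $Q$ in total variation. By S1, $\Phi(Y)>0$ for suitable $\delta$ and $L$.

**Step 2. A $(k,L)$-rich graph of in-degree at most $k$.** We use a construction in the style of Zykov (1949). Let $G_0$ be a single vertex. Obtain $G_{s+1}$ from $G_s$ by adding, for every nonempty set of at most $k$ vertices of $G_s$, a new vertex with that parent set.

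Fix any coloring of $G_{kL}$ with $k$ colors. Let $\ell_i(s)$ be the largest number of vertices on a directed path of color $i$ in $G_s$. For each color present in $G_s$, take the last vertex of a longest such path. The new vertex with exactly these parents either extends one of the paths or introduces a new color.

Hence $\sum_i\ell_i(s)\ge s+1$, and some $\ell_i(kL)$ is at least $L+1$. So $G_{kL}$ is $(k,L)$-rich. By Step 1 and Proposition 3.2, $\Phi$ is not $K$-sound on it for any $K$. ∎

### A.3 Proof of Theorem 3.3

Adding an idle feature $z$ to gate $i$ increases both $I(Y;Y')$ and the $i$th subtracted term of (3) by $I(x_z;x_z')$. The other terms are unchanged. We may therefore ignore idle features.

Let $O$ consist of $V$ and the readouts. Readouts use fresh randomness and have no children, so every selection satisfies

$$\Psi_k\le I(x_S;x_S')\le I(x_O;x_O')=I(x_V;x_V').\tag{7}$$

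Let $S_1,\dots,S_k$ be the classes of a proper coloring of $G$. All parents of $S_i$ lie in $V\setminus S_i$, so every subtracted term vanishes. This selection attains (7).

Now suppose $S$ omits some $v\in V$. If $v$ has a child $c$ in $G$, then faithfulness gives

$$I(x_O;x'_O)-I(x_S;x'_O)\ge I(x_v;x'_c\mid x_S)>0.$$

Otherwise $v$ has a parent $a$, and

$$I(x_O;x'_O)-I(x_O;x'_S)\ge I(x_a;x'_v\mid x'_S)>0.$$

In either case, the second inequality in (7) is strict. Every maximizer therefore contains $V$, and the smallest ones have union $V$. ∎

### A.4 Proof of Theorem 3.4

Theorem 3.3 shows that statement 1 implies statement 2. Statement 2 implies statement 3 with $K=0$.

For the remaining implication, suppose $\chi(G)>k$ and $\Phi$ is $K$-sound on $G$. Then $G$ is $(k,1)$-rich, so $\Phi\le0$ on block factors of span 1. We construct a regular model whose two-slice law is that of such a factor.

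For each edge $a\to b$, give $a$ a coordinate holding a fresh fair sign. Give $b$ a coordinate holding a noisy copy of the previous sign, with correlation $\delta>0$. All coordinates are independent at any one time. The right side of (2) is zero and the left side is positive.

Let $Q$ be the two-slice law and $\pi$ its marginal. Entrywise,

$$Q\ge(1-\delta)^{|E|}\,\pi\otimes\pi>\tfrac34\,\pi\otimes\pi$$

for small $\delta$. By Lemma 2.5, we can perturb the model to a regular one that still satisfies $Q>\frac34\pi\otimes\pi$.

Then $R=4Q-3\pi\otimes\pi$ is a probability law with both marginals $\pi$. Draw i.i.d. pairs $(\alpha^t,\beta^t)\sim R$, and let $X^t$ be $\alpha^t$ or $\beta^{t-1}$ according to an independent fair coin. This block factor of span 1 has two-slice law $\frac14R+\frac34\pi\otimes\pi=Q$.

Every selection in the regular model thus has the two-slice law of a block factor of span 1. The maximum score is zero, so statement 3 fails. ∎

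### A.5 Proof of Theorem 4.1

**Step 1. An exact model.** For $j<m$, feature $j$ carries a fresh fair *out-bit* $o_j$. For $j>1$, it carries an *in-bit* $\iota_j$, with $\iota_j'=o_{j-1}$. Each interior feature has two readouts, which copy its two bits separately.

The $2m-2$ bits are independent at any one time. If $S_1$ shows the set of bits $P$ and $S_2$ shows the set $Q$, then

$$\mathrm{mTE}=\#\{j:o_j\in P,\ \iota_{j+1}\in Q\}-|P\cap Q|.$$

This integer is at most $m-1$. Equality holds exactly when $P$ is the set of out-bits and $Q$ is the set of in-bits. In that case no interior feature is selected. So $S_1$ consists of feature 1 and the out-bit readouts, and $S_2$ consists of feature $m$ and the in-bit readouts. This selection has $|S|=2(m-1)$.

**Step 2. The penalty.** Call $j$ *good* if $o_j\in P\setminus Q$ and $\iota_{j+1}\in Q\setminus P$. Every index that is counted above but is not good contributes its own bit to $P\cap Q$. So mTE is at most the number of good indices.

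Each good index uses one feature of $S_1\setminus S_2$ and one of $S_2\setminus S_1$. No feature carries two out-bits or two in-bits. Hence $\mathrm{mTE}\le|S|/2$.

For $0\le\lambda\le0.49$, the selection in Step 1 has penalized value $(m-1)(1-2\lambda)$. Every other selection has value at most $(m-2)(1-2\lambda)$, which is smaller by at least $0.02$. For $\lambda\ge0.51$, every nonempty selection has value at most $-0.01$.

**Step 3. Regularity.** Use Lemma 2.5 to obtain R1 and R2 while changing every value of mTE by less than $0.005$. The conclusions of Step 2 persist.

At a given time, distinct interacting features lie in distinct components of the unrolled graph. Each readout lies in the component of its parent. So the right side of (2) is zero, while the left side is positive by faithfulness. ∎

### A.6 Proof of Theorem 4.2

We identify features with their values and use natural logarithms. Overlapping selections have mTE equal to $-\infty$ and can be ignored.

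**Step 1. The interacting features.** Take five layers
$$\{q\},\quad\{p,z\},\quad\{r,b,y\},\quad\{s,a,f\},\quad\{e\},$$
with the following lag-one coefficients, where $\delta>0$ is small.

| Edges | Coefficient |
|---|---|
| $q\to p,\ z\to b,\ y\to f,\ a\to e$ (the *anchors*) | $\delta$ |
| $p\to r,\ p\to y,\ b\to s$ | $\delta^2$ |
| $p\to b,\ b\to a$ | $2\delta^2$ |
| $r\to s$ | $\sqrt6\,\delta^4$ |

Choose independent Gaussian noises so that every feature has variance one. Different layers are independent at equal times, and so are $p$ and $z$. The remaining equal-time correlations are

$$\rho_{rb}=\rho_{by}=2\delta^4,\quad \rho_{ry}=\delta^4,\quad \rho_{sa}=2\delta^4+O(\delta^{10}),\quad \rho_{sf},\rho_{af}=O(\delta^7).$$

Each lag-one correlation equals the edge coefficient, or zero for a non-edge, plus $O(\delta^5)$.

By the Schur complement formula, conditioning on other features at the same time changes an equal-time covariance by $O(\delta^8)$. Conditioning on other features in either one of the two slices changes a lag-one covariance by $O(\delta^5)$ and variances by $O(\delta^2)$. A Gaussian pair with partial correlation $\rho$ has conditional mutual information $-\frac12\log(1-\rho^2)$. Put $\tau=\delta^8/2$.

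**Step 2. Inequality (2) within $V$.** The right side is always $O(\delta^8)$. If an edge other than $r\to s$ leads from $A$ to $B$, then the left side is at least $(\frac12-o(1))\delta^4$.

Otherwise, the hypothesis on $A$ and $B$ forces $A=\{r\}$ or $B=\{s\}$. The right side is then at most the mutual information between that feature and the rest of its layer. This is $(5+o(1))\tau$ for $r$ and $(4+o(1))\tau$ for $s$. The left side is at least $(6-o(1))\tau$. So (2) holds for small $\delta$.

**Step 3. The best selection within $V$.** Up to $O(\delta^4)$, mTE equals $\delta^2/2$ times the number of anchors from $S_1$ to $S_2$. Every maximizer within $V$ therefore extends

$$A_0=\{q,z,y,a\},\qquad B_0=\{p,b,f,e\}.$$

Only $r$ and $s$ remain to be placed. Both terms of (1) decompose over layers, and the chain rule gives these changes in mTE:

- Adding $r$ to $S_1$ gives $I(r;f'\mid y)-I(r;b\mid y)=(-4+o(1))\tau$.
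- Adding $r$ to $S_2$ gives $I(z;r'\mid b')-I(y;r\mid b)=(-1+o(1))\tau$.
- Adding $s$ to $S_2$ gives $I(y;s'\mid f')-I(a;s\mid f)=(-4+o(1))\tau$.
- Adding $s$ to $S_1$ gives $I(s;e'\mid a)-I(s;f\mid a)\le0$, since the first term is exactly zero.

When both features are placed, their changes add, with one exception. If $r\in S_1$ and $s\in S_2$, there is an extra term $I(r;s'\mid y,f')$. Both $r$ and $s'$ have covariances $O(\delta^4)$ with $y$ and $f'$, so this term is $(6+o(1))\tau$. The total change is then $(-2+o(1))\tau$.

Thus, for a fixed small $\delta$, the pair $(A_0,B_0)$ is optimal within $V$.

**Step 4. The readouts.** Let $\tilde r$ be the residual of the regression of $r$ on $(b,y)$. Let $\tilde s$ be the residual of $s$ on $(a,f)$. Add the readouts

$$u=\eta\tilde r+N_1,\qquad v=\eta\tilde s+N_2,$$

where $N_1,N_2$ are independent standard white noises.

At equal times, $u$, $v$ and $x_{A_0\cup B_0}$ are mutually independent. Adding $u$ to $A_0$ and $v$ to $B_0$ therefore leaves the second term of (1) unchanged. The first term increases by at least

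$$I(u;x'_{B_0},v'\mid x_{A_0})=I(u;x_{A_0},x'_{B_0},v')\ge I(u;v').$$

This is positive for every $\eta>0$, because $\mathrm{Cov}(\tilde r,\tilde s')=\sqrt6\,\delta^4+O(\delta^5)$. So the new selection strictly beats every selection within $V$.

At $\eta=0$, deleting $u$ and $v$ from $A,B,C$ changes no term of (2) and preserves the hypothesis on $A$ and $B$. By Step 2 and continuity, all the required inequalities hold for small $\eta>0$.

Finally, the unrolled graph is a disjoint union of copies of one DAG on twelve vertices. On a finite DAG, almost every choice of linear coefficients and noise variances is faithful (Spirtes et al., 2000, Theorem 3.2). A small perturbation therefore gives faithfulness and preserves the finitely many strict inequalities in the statement. ∎

## B Perturbation to regular models

We prove Lemma 2.5. Its second assertion follows from the first. Indeed, R3 is a finite list of strict inequalities, so models sufficiently far along the approximating sequence are regular. Along a subsequence, one fixed selection with at most $K$ nuisance features is a maximizer. By S1, it is also a maximizer in the limit.

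For the first assertion we follow the polynomial method of Meek (1995), taking into account that kernels are shared across time. It suffices to make every d-connected pair of vertices conditionally dependent. Independent components can be treated separately.

**Step 1. Idle features.** Mix the two-slice law with a small amount of the uniform law. Then perturb the resulting positive transition matrix $P$ so that it is invertible. Two times $s<t$ are d-connected exactly when no conditioned time lies between them. Their conditional law is then proportional to $\alpha(i)P^{t-s}(i,j)\beta(j)$ for positive $\alpha,\beta$. This matrix has rank at least two, so the pair is dependent.

**Step 2. Reduction for the other features.** Let $x,y$ be d-connected given a finite set $Z$ in the unrolled graph. These vertices and their ancestors form a finite DAG $H$.

Name two letters of each alphabet $+1$ and $-1$. Let $\sigma_w=1$ if vertex $w$ takes the letter $+1$, and $\sigma_w=-1$ otherwise. Let $\mathbf 1_Z$ indicate that $\sigma_w=1$ for all $w\in Z$, and put

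$$D=\mathbb E[\sigma_x\sigma_y\mathbf 1_Z]\,\mathbb E[\mathbf 1_Z]-\mathbb E[\sigma_x\mathbf 1_Z]\,\mathbb E[\sigma_y\mathbf 1_Z].$$

This is a polynomial in the kernels, and it vanishes under conditional independence. There are countably many triples $(x,y,Z)$, and the zero set of a nonzero polynomial is null. So it suffices to find, for each triple, time-invariant kernels with $D\neq0$.

Write $\sigma_J=\prod_{j\in J}\sigma_j$. Consider kernels supported on the letters $\pm1$, with probabilities

$$\tfrac12\Big(1+\sigma_w\sum_{\emptyset\ne J\subseteq\mathrm{pa}(w)}\theta_{w,J}\,\sigma_J\Big).$$

They are time-invariant when all $\theta_{w,J}$ equal one small number. Regard $D$ as a polynomial in the separate variables $\theta_{w,J}$. We show that its lowest-degree part is nonzero and has nonnegative coefficients, which suffices.

**Step 3. Signs.** Let $H_W$ retain only the edges into a vertex set $W$. Let $r$ be the least $|W|$ for which $x,y$ are d-connected given $Z$ in $H_W$.

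Setting $\theta_{w,J}=0$ for $w\notin W$ gives a law that is Markov with respect to $H_W$. Hence every monomial of $D$ involves at least $r$ distinct vertices $w$. A monomial of degree $r$ thus has the form $\prod_{w\in W}\theta_{w,J_w}$ with $|W|=r$. With all other variables set to zero, the law is proportional to

$$\prod_{w\in W}(1+\theta_{w,J_w}\sigma_w\sigma_{J_w}).\tag{8}$$

The second Griffiths inequality states that spins have nonnegative covariances under any law proportional to $\exp(\sum_J\beta_J\sigma_J)$ with all $\beta_J\ge0$ (Kelly and Sherman, 1968). For parameters in $[0,1)$, the law (8) has this form, also after conditioning on $\mathbf 1_Z=1$. So $D\ge0$ there, and the coefficient of the monomial is nonnegative.

**Step 4. One coefficient is positive.** Take $W$ attaining $r$, and an active path from $x$ to $y$ in $H_W$ with the fewest colliders. From each collider, choose a shortest directed path to $Z$ in $H_W$, called its *tail*.

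Suppose the tail of a collider $c$ meets the active path again, first at $w$. Reroute the segment between $c$ and $w$ along the tail. The new path is active, and $c$ is no longer a collider. If $w$ becomes a new collider, then the old segment left $w$ by an outgoing edge. By acyclicity, that segment contained a further collider, which has been removed. Either way the number of colliders drops, a contradiction.

Similarly, if two tails meet, rerouting through the first vertex of one that lies on the other replaces at least two colliders by one. So the active path and the tails form a tree. By minimality of $r$, the vertices with a parent in this tree are exactly $W$. Let $J_w$ be the set of tree parents of $w$.

Consider the sets $\{w\}\cup J_w$ for $w\in W$. Each tree vertex in $Z\cup\{x,y\}$ lies in exactly one of them, and every other tree vertex lies in exactly two. The tree is connected. Therefore, in the expansion of (8), every term except the empty and full products contains a spin outside $Z\cup\{x,y\}$ to an odd power. Those terms contribute nothing to the four expectations in $D$. The remaining two terms give

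$$D=4^{-|Z|}\prod_{w\in W}\theta_{w,J_w},$$

which is the required positive term of degree $r$. ∎
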